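# Stopping Fictitious Play at Different Times in Games with Identical Interests

Claude

*Autonomous unpublished manuscript*

Two players with a common payoff function, valued in [0, 1], follow one fictitious play process in a finite game. One adopts his empirical strategy at stage s, and the other adopts his at a stage t ≥ s. It is proved that, once t exceeds a threshold depending on the process, these strategies form an ε-equilibrium with ε = 16 (log t)/s. An example without ties shows that this order is sharp throughout the range log t ≤ s ≤ t. Thus the beliefs can keep moving between equilibria that are not interchangeable, but only at times that grow like a tower of exponentials. *Journal of Economic Literature* Classification Numbers: C72, C73.

## Introduction

Suppose that two players use the fictitious play of Brown [4] to decide how to play a finite game. Each carries out the computation by himself, with the same first moves and the same treatment of ties. Each stops at some stage and adopts the empirical distribution of his own simulated actions. If both stop late, but not at the same stage, are their strategies nearly in equilibrium?

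In a zero-sum game they are. Robinson [12] proved that each player's empirical distribution approaches his set of optimal strategies, and any pair of optimal strategies is an equilibrium. It does not matter that the distributions may fail to converge to a point, as Moon [10] has shown they can. For games with identical payoffs, Monderer and Shapley [9] proved that the two distributions approach the equilibrium set when they are read at the same stage. This settles our question if there are finitely many equilibria, since the beliefs then converge. In general, however, even two equilibria in one connected component need not be interchangeable, and the question does not seem to have been studied.

Earlier quantitative work concerns a common stopping stage. Harris [6] studied the rate of the continuous-time process. Swenson and Kar [13] proved that this process converges at the rate corresponding to 1/t, in almost every potential game and from almost every initial condition. Panageas, Patris, Skoulakis, and Cevher [11] showed that the discrete process may need a time at least exponential in the number of strategies to approach equilibrium. Further lower bounds in terms of the size of the game were given by Anagnostides, Panageas, Patris, and Sandholm [2].

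We prove that two players with identical payoffs in [0, 1], stopping at stages s ≤ t with t sufficiently large, are in ε-equilibrium for ε = 16 (log t)/s (Theorem A). No genericity or tie-breaking assumption is needed. So one player may go on computing for any subexponential time after the other has stopped. We then construct a 29 × 29 game and a process without ties in which, for infinitely many t, the bound is attained up to a constant factor for all s between log t and t (Theorem B). The limit points of this process are not interchangeable. Together the theorems show that the beliefs make at most log\* T + O(1) successive moves to an incompatible position in T stages, and that this number can occur.

The case s = t gives (log t)/t as the exact worst-case asymptotic order of the equilibrium error in two-person games with identical payoffs. An upper bound of this order is known for the closely related Frank–Wolfe method when the objective is smooth and concave (Freund and Grigas [5]), but a common payoff is in general not concave. An eventual rate of 1/t is quoted in [11, Theorem 2.9]. By Theorem B it cannot hold for every game.

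## 1. Fictitious Play with Two Stopping Stages

Let Γ be a two-person game with finite strategy sets $Y^1,Y^2$, mixed strategy sets $\Delta^1,\Delta^2$, and common payoff function $u$. Pure strategies are regarded as unit vectors, and $U$ is the bilinear extension of $u$ to $\mathbb R^{Y^1}\times\mathbb R^{Y^2}$. Put

$$v^1(q)=\max_{y\in Y^1}U(y,q),\qquad v^2(p)=\max_{y\in Y^2}U(p,y).$$

A pair $(p,q)\in\Delta^1\times\Delta^2$ is an *ε-equilibrium* if neither $v^1(q)$ nor $v^2(p)$ exceeds $U(p,q)+\varepsilon$. The set of such pairs is $K_\varepsilon$. Logarithms are natural unless a base is shown.

For a sequence of pure profiles $y(t)=(y^1(t),y^2(t))$, $t\ge1$, write

$$F^i(t)=\sum_{j=1}^t y^i(j),\qquad f^i(t)=F^i(t)/t,$$

with $F^i(0)=0$. The pair $f(t)=(f^1(t),f^2(t))$ is the *belief* at stage $t$. The sequence is a *fictitious play process* if, for every $t\ge1$, $y^1(t+1)$ is a best response to $f^2(t)$ and $y^2(t+1)$ is a best response to $f^1(t)$. It is *tie-free* if all these best responses are unique.

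Fix a fictitious play process, and suppose that $u$ takes values in $[0,1]$. Define

$$\Phi(t)=U(F^1(t),F^2(t)),\quad m^1(t)=v^1(F^2(t)),\quad m^2(t)=v^2(F^1(t)),$$

and let $m=m^1+m^2$. Then

$$m^i(t)\ge\Phi(t)/t\qquad(t\ge1),\tag{1.1}$$

$$\Phi(t+1)-\Phi(t)=m(t)+u(y(t+1))\ge m(t)-1\qquad(t\ge0).\tag{1.2}$$

These relations use only $|u|\le1$. They give

$$\Phi(t+1)-(t+1)\ge\frac{t+2}{t}\,(\Phi(t)-t),$$

so the bounded sequence $(\Phi(t)-t)/(t(t+1))$ is nondecreasing. This is a form of the basic estimate in [9]. In particular $U(f(t))=\Phi(t)/t^2$ has a limit $w\in[0,1]$.

Subtracting $w$ from $u$ changes neither the process nor the sets $K_\varepsilon$, and it preserves $|u|\le1$. We make this normalization in the three lemmas and in the proof of Theorem A. The monotone sequence then tends to zero, and hence

$$U(f(t))\to0,\qquad \Phi(t)\le t.\tag{1.3}$$

The first lemma turns a bound on averages of $m$ into a bound at every stage. The iteration over levels in its proof is of the kind used by John and Nirenberg [7].

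**Lemma 1.** *For every $t\ge1$, $m(t)\le6\log t+14$.*

*Proof.* For $0\le r<r'$, bilinearity gives

$$\begin{aligned}2(\Phi(r')-\Phi(r))={}&U\big(F^1(r')-F^1(r),\,F^2(r)+F^2(r')\big)\\&+U\big(F^1(r)+F^1(r'),\,F^2(r')-F^2(r)\big).\end{aligned}$$

Each difference on the right is a sum of $r'-r$ pure strategies. The right side is therefore at most $(r'-r)(m(r)+m(r'))$. By (1.2),

$$\sum_{j=r}^{r'-1}m(j)\le(r'-r)\left(\frac{m(r)+m(r')}2+1\right).\tag{1.4}$$

Fix $t$. By (1.2), (1.3), and $\Phi(t)\ge-t^2$,

$$\sum_{j=t}^{t+t^2-1}m(j)\le\Phi(t+t^2)-\Phi(t)+t^2\le4t^2.$$

Thus $m(j)\le4$ for some $j$ with $t\le j<2t^2$. Also $m(0)=0$. For $\kappa\ge4$, let $n(\kappa)$ be the size of the largest interval of integers that contains $t$ and on which $m>\kappa$. Set $n(\kappa)=0$ if $m(t)\le\kappa$. We have just seen that $n(4)\le2t^2$.

Suppose that $n=n(\kappa)>0$, and let the interval be $\{r+1,\dots,r+n\}$. Then $m(r)\le\kappa$ and $m(r+n+1)\le\kappa$. Moreover $m(r)>\kappa-2$, because $m$ changes by at most 2 in one stage. Applying (1.4) with $r'=r+n+1$ yields

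$$\sum_{j=r+1}^{r+n}(m(j)-\kappa)\le n+3.\tag{1.5}$$

All the terms are positive, and at least $n(\kappa+3)$ of them exceed 3. So $n(\kappa+3)\le n(\kappa)/3+1$, which is also true when $n(\kappa)=0$. By induction,

$$n(4+3k)\le2t^2\,3^{-k}+3/2.$$

For $k=\lceil\log_3(2t^2)\rceil$ we get $n(4+3k)\le2$. Either $m(t)\le4+3k$, or (1.5) gives $m(t)-(4+3k)\le5$. In both cases

$$m(t)\le12+3\log_3(2t^2)\le6\log t+14.\qquad∎$$

To bound $\Phi$ from below we need an inequality of Łojasiewicz type. It is essential that its linear term has coefficient exactly 1. For a mixed pair set

$$\gamma(p,q)=v^1(q)+v^2(p)-2U(p,q)\ge0.$$

**Lemma 2.** *There is a constant $C$ such that, whenever $|U(p,q)|$ and $\gamma=\gamma(p,q)$ are sufficiently small,*

$$-U(p,q)\le\gamma+C\gamma^2.$$

*Proof.* The simplex $\Delta^2$ is covered by the polytopes on which a given pure strategy of Player 1 is a best response, and $v^1$ is linear on each of them. Let $E^2$ be the finite set of all their vertices. Then $q$ is the mean of a random element $\mathbf q$ of $E^2$ such that $\alpha=v^1(\mathbf q)$ has mean $v^1(q)$. Define $E^1$, $\mathbf p$, and $\beta=v^2(\mathbf p)$ in the same way, with $\mathbf p$ independent of $\mathbf q$. Choose $\delta\in(0,1]$ no larger than the distance between any two distinct members of $\{0\}\cup v^1(E^2)\cup v^2(E^1)$.

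The variable $U(\mathbf p,\mathbf q)$ has mean $U(p,q)$ and is at most $\min(\alpha,\beta)$. Consequently

$$\gamma\ge\mathbb E|\alpha-\beta|\ge\delta\Pr(\alpha\ne\beta),\tag{1.6}$$

$$\gamma+U(p,q)\ge\mathbb E\max(\alpha,\beta)\ge-\Pr(\alpha<0)\Pr(\beta<0).\tag{1.7}$$

Let $c$ be a most probable value of $\alpha$. Independence gives $\Pr(\alpha=\beta)\le\Pr(\alpha=c)$, so $\Pr(\alpha\ne c)\le\gamma/\delta$ by (1.6). Since $U(p,q)\le\mathbb E\alpha\le U(p,q)+\gamma$,

$$|c|\le|\mathbb E\alpha|+2\gamma/\delta\le|U(p,q)|+3\gamma/\delta.$$

If the last expression is less than $\delta$, then $c=0$, and so $\Pr(\alpha<0)\le\gamma/\delta$. The same holds for $\beta$. Now (1.7) proves the lemma with $C=\delta^{-2}$. ∎

**Lemma 3.** *Let $D(t)=-\Phi(t)/t$. Then $D(t)-\log t$ is bounded above.*

*Proof.* Write $e=-U(f(t))=D(t)/t$ and $\gamma=\gamma(f(t))=m(t)/t+2e$. By (1.3) and Lemma 1, both tend to zero. Lemma 2 therefore applies for large $t$, and it gives $\gamma\ge e-Ce^2$. Indeed, this is trivial if $\gamma\ge e$, and otherwise $\gamma^2\le e^2$. Hence

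$$m(t)=t(\gamma-2e)\ge-D(t)-CD(t)^2/t.$$

Substituting in (1.2), we obtain for large $t$

$$D(t+1)\le D(t)+\frac{1+CD(t)^2/t}{t+1}.\tag{1.8}$$

By (1.3), $D(t)\ge-1$, and $C|D(t)|/t\le1/4$ for large $t$. For such $t$ we have $CD(t)^2/t\le(D(t)+2)/4$, and (1.8) implies

$$D(t+1)+6\le(D(t)+6)\left(1+\frac1{4(t+1)}\right).$$

Thus $D(t)=O(t^{1/4})$, and $\sum_tD(t)^2/t^2$ converges. Summing (1.8) completes the proof. ∎

**Theorem A.** *For every fictitious play process in a finite two-person game with identical payoffs in $[0,1]$, there is a stage $t_0$ such that, whenever $s,t\ge1$ and $\max(s,t)\ge t_0$,*

$$(f^1(s),f^2(t))\in K_\varepsilon\qquad\text{for}\qquad\varepsilon=\frac{16\log\max(s,t)}{\min(s,t)}.$$

*Proof.* We may assume $s\le t$. By (1.1), $m^i\le m+D$. Lemmas 1 and 3 provide a constant $M\ge0$ such that, for all $j\ge1$,

$$D(j)\le\log j+M,\qquad m^i(j)\le7\log j+M.$$

Therefore

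$$\begin{aligned}U(F^1(s),F^2(t))&=\Phi(t)-U\big(F^1(t)-F^1(s),F^2(t)\big)\\&\ge\Phi(t)-(t-s)\,m^1(t)\\&\ge-t\,(8\log t+2M).\end{aligned}$$

So the payoff at $(f^1(s),f^2(t))$ is at least $-(8\log t+2M)/s$. The two best response payoffs are $m^1(t)/t$ and $m^2(s)/s$, and each is at most $(7\log t+M)/s$. No player can gain more than $(15\log t+3M)/s$, and it suffices to take $t_0\ge e^{3M}$. ∎

A game has *identical interests* in the sense of [9] if its best responses to mixed strategies are those of a game with identical payoffs. The two games have the same fictitious play processes and the same equilibria. Hence, in every finite two-person game with identical interests, $(f^1(s),f^2(t))$ approaches the equilibrium set as $s,t\to\infty$ with $\log\max(s,t)=o(\min(s,t))$.

Call stages $s$ and $t$ *ε-incompatible* if at least one of $(f^1(s),f^2(t))$ and $(f^1(t),f^2(s))$ lies outside $K_\varepsilon$. Let $c_\varepsilon(T)$ be the greatest length of a chain $t_1<\dots<t_k\le T$ whose consecutive members are ε-incompatible. Let $\log^*T$ be the number of times the logarithm must be applied to $T$ to obtain a number at most 1.

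**Corollary 1.** *Under the assumptions of Theorem A, for each fixed process and $\varepsilon>0$, $c_\varepsilon(T)\le\log^*T+O(1)$.*

*Proof.* Assume $\varepsilon\le1$. Given a chain, put $\eta=\varepsilon/32$ and $z_j=\eta t_j$. If $t_{j+1}\ge t_0$, Theorem A gives $z_{j+1}>\eta e^{2z_j}$. Since $t_j\ge j$, there is a $j_0$, independent of the chain, such that $z_j\ge1$ and $z_{j+1}\ge e^{z_j}$ for $j_0\le j<k$. As $z_k\le T$, it follows that $k-j_0\le\log^*T$. ∎

## 2. An Example

**Theorem B.** *There are a $29\times29$ game with identical rational payoffs in $[0,1]$, a tie-free fictitious play process in it, and stages $r_1<r_2<\cdots$ with*

$$r_n/2\le\log r_{n+1}\le r_n,\tag{2.1}$$

*such that, for every $t\in\{r_1,r_2,\dots\}$ and every integer $s$ with $\log t\le s\le t$,*

$$(f^1(s),f^2(t))\notin K_\varepsilon\qquad\text{for}\qquad\varepsilon=\frac{\log t}{256\,s}.\tag{2.2}$$

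The idea is as follows. Play visits four blocks of strategies in cyclic order. Every stage spent in a block lowers the cumulative payoff of the opposite block by one unit. That loss is repaid while play is in the block between them, one unit at a time, and each repayment takes five times as long as the preceding one. The players choose the same strategy at every stage. A strategy used only at the first stage sets the initial payoffs, a device found in Wang [14] and in Abernethy, Lazarsfeld, and Wibisono [1].

*Proof. The game.* For $k\in\mathbb Z/4\mathbb Z$ take four vertices $a_k,a'_k,b_k,b'_k$. *Block $k$* consists of the seven directed edges in the table. Each edge $e$ has a bias $\beta(e)$. The last column will be used in (2.3).

| Edge $e$ | $\beta(e)$ | $\rho(e)$ |
|---|---|---|
| $a_{k-1}\to a_k$ (the *entry*) | $1/2$ | $1/2$ |
| $a_k\to a'_k$ | $0$ | $0$ |
| $a'_k\to a_k$ | $0$ | $3(N_k-R_k)$ |
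| $a_k\to b_k$ (the *turn*) | $-1/2$ | $P_k-W_k-1/2$ |
| $b_k\to b'_k$ | $0$ | $0$ |
| $b'_k\to b_k$ | $0$ | $-3(N_k-R_k)$ |
| $b_k\to a_k$ (the *return*) | $1/2$ | $1/2-P_k$ |

Let $x$ be a vector indexed by the 28 edges. Let $L_k(x)$ be the sum of its coordinates in block $k$. Let $N_k(x)$ and $R_k(x)$ be its coordinates at the turn and the return of that block. Put

$$P_k(x)=3x(a'_k\to a_k)-3x(b'_k\to b_k),\qquad W_k(x)=\sum_{j\ne k+1}L_j(x).$$

For a vertex $v$, let $\partial_vx$ be the sum of $x$ over the edges entering $v$ minus its sum over the edges leaving $v$. Define the bilinear forms

$$H(x,x')=\sum_k\Big[N_k(x)\big(P_k(x')-W_k(x')\big)-R_k(x)P_k(x')\Big],$$

$$B(x,x')=H(x,x')+H(x',x)-\sum_kL_k(x)L_{k+2}(x')-7\sum_v(\partial_vx)(\partial_vx').$$

The form $B$ is symmetric, and $|B(e,e')|\le4+4+1+14=23$ for any two edges.

The strategies of each player are the 28 edges and an opening move $\sigma$. The common payoff is

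$$u(e,e')=B(e,e'),\quad u(e,\sigma)=u(\sigma,e)=\beta(e)-7\partial_{a_0}e-32,\quad u(\sigma,\sigma)=-40.$$

Since $-40<u(e,\sigma)<-23$, every edge strictly dominates $\sigma$. We work with $u$, and at the end we pass to $(u+40)/64$, which takes values in $[0,1]$.

*The path.* Both players choose $\sigma$ at stage 1. They then follow the same walk from $a_0$, one edge per stage. We evaluate the linear forms above at the vector $x$ that counts the edges traversed so far.

The walk is divided into phases $n=1,2,\dots$. Let $\tau_n$ be the length of phase $n$ and $\theta_n$ its last stage, with $\tau_0=0$ and $\theta_0=1$. Phase $n$ takes place in block $k=n\bmod4$. It consists of the entry followed by $\tau_{n-1}$ *trips*. A trip that starts when $W_k=W$ consists of

- $W+1$ circuits $a_k\to a'_k\to a_k$, followed by the turn;
- $W+1$ circuits $b_k\to b'_k\to b_k$, followed by the return.

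Outside the trips of block $k$ we have $P_k=0$. After $j$ circuits of the first kind, $P_k-W_k=3j-(W+2j)=j-W$. It follows that, at all times and for all $k$,

$$P_k\ge0,\qquad P_k-W_k\le1,\qquad N_k-R_k\in\{0,1\}.$$

At $a_k$ the turn is due exactly when $P_k-W_k=1$. At $b_k$ the return is due exactly when $P_k=0$.

*The path is a tie-free fictitious play process.* Suppose that the walk is at the vertex $v$ after stage $t$. The vector $\partial x$ is the indicator of $v$ minus the indicator of $a_0$. For an edge $e$ in block $k$, $W_j(e)$ equals 1 except when $j=k-1$, where it is 0. Therefore

$$H(x,e)=(N_k-R_k)P_k(e)-\sum_jN_j+N_{k-1}.$$

The cumulative payoff $u(e,\sigma)+B(e,x)$ of $e$ against the opponent's history is thus $-32-\sum_jN_j+z(e)$, where

$$z(e)=h_k+\rho(e)-7\partial_ve,\qquad h_k=N_{k-1}-L_{k-2},\tag{2.3}$$

and $\rho(e)$ is given in the table. We must show that the edge which is due is the unique maximizer of $z$.

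Match each stage of a phase with one turn of the next phase. Then $-h_k$ counts the stages already spent in block $k-2$ whose turns have not yet been made. So, after a stage $t$ of phase $n$, and with subscripts of $h$ read modulo 4,

$$\begin{gathered}h_{n-1}=h_n=0,\qquad h_{n+2}=-(t-\theta_{n-1}),\\ h_{n+1}=-(\text{number of turns remaining in phase }n).\end{gathered}\tag{2.4}$$

After stage 1 all the $h_k$ vanish, and we regard this as the end of an empty phase 0.

Every edge has $h_k\le0$ and $\rho(e)\le3$. An edge that does not leave $v$ therefore has $z(e)\le3$. The edge that is due leaves $v$ and has $h_k=0$ and $\rho(e)\ge-3$, so it has $z(e)\ge4$. It remains to compare the edges leaving $v$. At $a'_k$ and $b'_k$ there is only one.

At $b_k$, the edge to $b'_k$ has $z=7$, and the return has $z=7+1/2-P_k$. The return is strictly better when it is due, and strictly worse otherwise.

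At $a_k$, the edge to $a'_k$, the turn, and the entry of block $k+1$ have the values

$$7,\qquad7+P_k-W_k-1/2,\qquad7+h_{k+1}+1/2.$$

The second value exceeds 7 when the turn is due, and is less than 7 otherwise. By (2.4), the third exceeds 7 when the phase is over, and is less than 7 otherwise. In every case the prescribed edge is the unique best response. By symmetry this holds for both players.

*The estimates.* A trip that starts with $W_k=W$ lasts $4W+6$ stages, so it multiplies $W_k+3/2$ by 5. Just after the entry of phase $n$, the value $W$ of $W_k$ satisfies $1\le W\le\theta_{n-1}$. Hence $\tau_n=1+(5^{\tau_{n-1}}-1)(W+3/2)$, and

$$5^{\tau_{n-1}}\le\tau_n\le5^{\tau_{n-1}}(\theta_{n-1}+2).$$

It follows that

$$\frac{\theta_n}{\tau_n}\to1,\qquad\frac{\theta_{n+1}}{\theta_n}\to\infty,\qquad\frac{\log\theta_{n+1}}{\tau_n}\to\log5.\tag{2.5}$$

Set $r_n=2\theta_n$. As $1<\log5<2$, (2.1) holds for all large $n$.

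Let $n$ be large, and let $t=r_{n+1}$. This stage belongs to phase $n+2$. By (2.3) and (2.4), every edge of block $n\bmod4$ has $z\le3-(t-\theta_{n+1})=3-t/2$, while the best response has $z\ge4$. Against $f^2(t)$, each of these edges therefore earns at least $1/2$ less than a best response.

Now let $\log t\le s\le t$. By (2.5), $\theta_n<\log t<2\tau_n$. Phase $n$ is thus complete by stage $s$, and $f^1(s)$ gives probability at least $\tau_n/s$ to its block. At $(f^1(s),f^2(t))$, Player 1 can gain at least

$$\frac{\tau_n}{2s}>\frac{\log t}{4s}.$$

Passing to $(u+40)/64$, and discarding finitely many of the $r_n$, gives (2.2). ∎

**Corollary 2.** *For the process of Theorem B and each fixed $0<\varepsilon\le1/512$, $c_\varepsilon(T)=\log^*T+O(1)$. Its beliefs have two limit points $(p,p)$ and $(q,q)$, both equilibria, such that $(p,q)$ is not an equilibrium.*

*Proof.* By (2.1) and (2.2), $(f^1(r_n),f^2(r_{n+1}))\notin K_{1/512}$ for every $n$. Also $\log^*r_{n+1}\le\log^*r_n+1$. So if $r_n\le T<r_{n+1}$, then $c_\varepsilon(T)\ge n\ge\log^*T-O(1)$. Corollary 1 gives the opposite bound. For the second assertion, take a subsequence along which $f(r_n)$ and $f(r_{n+1})$ both converge. The two limits are equilibria by Theorem A. ∎

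## 3. Remarks

(1) *Convergence in the Cesaro mean.* By Lemma 1 of [9], the beliefs $f(t)$ approach equilibrium if and only if they do so in the Cesaro mean. The double sequence $(f^1(s),f^2(t))$ behaves differently. In the setting of Theorem A, at most $t_0^2+32\,T(\log T)/\varepsilon$ of the $T^2$ pairs with $s,t\le T$ lie outside $K_\varepsilon$. So the double sequence always approaches equilibrium in the Cesaro mean. By Theorem B, it need not approach equilibrium as $s,t\to\infty$.

(2) *Three players.* Theorem A fails for three players, even when the stopping stages differ only by a factor of 2. Take the unscaled game of Section 2, set $L_0(\sigma)=0$, and add a third player with strategies *in* and *out*. Let the common payoff be $u(y^1,y^2)$ if he chooses *in*, and

$$u(y^1,y^2)+L_0(y^1)-L_0(y^2)-1/4$$

if he chooses *out*. Let him start with *in*. As long as $f^1(t)=f^2(t)$, this is his unique best response. The first two players therefore follow the same path as before, and the process is tie-free. As $n\to\infty$ through multiples of 4, the probability of block 0 tends to 1 under $f^1(\theta_n)$ and to $1/2$ under $f^2(2\theta_n)$. At the profile $(f^1(\theta_n),f^2(2\theta_n),\textit{in})$, the third player's gain from deviating tends to $1/4$.

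(3) *Alternating moves.* The logarithm in Theorem A is due to simultaneous updating. Suppose instead that $y^2(t+1)$ is a best response to $f^1(t+1)$, as in the version of the process studied by Berger [3]. For $t\ge2$ the best response conditions give

$$\begin{aligned}u(y(t))&\le m^1(t)-m^1(t-1)\le u(y^1(t+1),y^2(t))\\&\le m^2(t+1)-m^2(t)\le u(y(t+1)).\end{aligned}$$

This is a form of the improvement principle of [8] and [3]. Thus $u(y(t))$ is eventually constant, and we normalize that constant to zero. Then $m^1$ and $m^2$ are bounded. Since $\Phi(t+1)-\Phi(t)=m^1(t)+m^2(t+1)$, we have $\Phi(t)=O(t)$. The computation in the proof of Theorem A now gives $\varepsilon=O(1/\min(s,t))$. In particular, all limit points of an alternating process in a two-person game with identical payoffs are interchangeable.

(4) *The threshold.* When ties may be broken freely, $t_0$ cannot depend on the game alone. Consider the $2\times2$ pure coordination game of [9, Remark 2]. The players can miscoordinate up to any even stage $t$, at which both beliefs are $(1/2,1/2)$, and then both choose the first strategy forever. At stage $2t$ both beliefs are $(3/4,1/4)$, and each player can gain $1/8$.
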